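\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Loss}{\mathop{\mathrm{Loss}}\nolimits}
\newcommand{\G}{\mathfrak G}
\newcommand{\calE}{\mathcal E}
\newcommand{\calS}{\mathcal S}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{protocol}{Protocol}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Mixability of Packs by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short self-contained proof of the theorem of
Adamskiy, Bellotti, Dzhamtyrova, and Kalnishkan on the mixability
constants for prediction of packs. The only tool is the inequality
of arithmetic and geometric means, which is applied once. The loss
bounds for packs then follow by taking averages. We also correct one
of the original algorithms.
\end{abstract}

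\section{Introduction}

In on-line prediction with expert advice, a learner tries to perform
almost as well as the best member of a pool of experts. Usually it
finds out each outcome before the next prediction is due. In
prediction of packs, it has to commit to several predictions before
any of their outcomes is disclosed.

What the learner can achieve with Vovk's Aggregating Algorithm
\cite{V90,V98} is described by the mixability constants $C_\eta$ of
the game. Adamskiy, Bellotti, Dzhamtyrova, and Kalnishkan \cite{ABDK}
found these constants for packs of size $K$. Their main result,
Theorem~1, is the equality
\[
C^{(K)}_{\eta/K}=C_\eta
\]
for games with a convex set of superpredictions. The inequality
`$\le$' holds for all games and underlies their loss bounds.

The earlier proofs of this inequality known to us multiply $K$
mixability inequalities and then estimate the resulting product of
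sums by the generalised H\"older inequality. This is done in
\cite{ABDK} and again in \cite[Appendix~A]{KVB17} and
\cite[Appendix~A.2]{VT}. The extension to integral losses in
\cite{KVB19} relies on a continuous form of H\"older's inequality.

Our approach is to put the losses of the learner and the experts into
one vector. The mixability inequality for a pack is then the ordinary
mixability inequality for the mean of $K$ vectors, and one displayed
line shows that the inequality survives taking means. No product of
sums arises, so H\"older's inequality, its extension to $K$ factors,
and the choice of exponents all drop out. The same line replaces the
other auxiliary results behind the loss bounds of \cite{ABDK}:
monotonicity in the learning rate (Lemma~3 and Corollary~1 there),
scaling of games (Lemma~4), and the separate use of Jensen's
inequality when the pack size grows.

The ingredients are known. Moving the learner's loss under the
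exponent is the potential, or supermartingale, view of the
Aggregating Algorithm; see \cite[Section~2]{CKZV} and \cite{CZ}.
The averaging step is the classical device by which H\"older's
inequality itself is proved. The closest statement we know is in
\cite[Section~4.1]{KGE}, where random variables with
$\mathbf{E}e^X\le1$ are shown to be closed under convex combinations.
A similar calculation gives a lower bound in Lemma~5 of \cite{ABDK}.
For the inequality `$\ge$', which was already elementary, we keep the
idea of \cite{ABDK}. Our contribution is to reduce both the
mixability bound and the loss bounds for packs to a single averaging
step.

Section~\ref{sect_prelim} fixes the definitions.
Section~\ref{sect_packs} contains the whole proof of the main
theorem. In Section~\ref{sect_alg} we derive the loss bounds and show
that one of the algorithms needs a correction. All numbers of
statements and protocols in \cite{ABDK}, and our comments on them,
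refer to the arXiv version of 2017.

\section{Preliminaries}
\label{sect_prelim}

\subsection{Prediction with Expert Advice}

A {\em game} $\G=\langle\Omega,\Gamma,\lambda\rangle$ has outcomes
$\omega\in\Omega$, predictions $\gamma\in\Gamma$, and losses
$\lambda(\gamma,\omega)\in[0,+\infty]$. We let $e^{-\infty}=0$ and
$\ln0=-\infty$. A function $f:\Omega\to[0,+\infty]$ is a
{\em superprediction} if $f\ge\lambda(\gamma,\cdot)$ for some
$\gamma\in\Gamma$.

Suppose that experts $\calE_1,\ldots,\calE_N$ predict
$\gamma^1,\ldots,\gamma^N$, the learner $\calS$ predicts $\gamma$,
and the outcome is $\omega$. We record the result in the
{\em loss vector}
\[
\bigl(\lambda(\gamma,\omega),\lambda(\gamma^1,\omega),\ldots,
\lambda(\gamma^N,\omega)\bigr)\enspace.
\]
Coordinates are indexed by superscripts $0,1,\ldots,N$, and
coordinate $0$ belongs to the learner.

\subsection{Aggregating Algorithm}

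A number $C>0$ is {\em admissible} for $\G$ with a learning rate
$\eta>0$ if, given any finite list of predictions
$\gamma^1,\ldots,\gamma^N$ and any distribution $p=(p^1,\ldots,p^N)$,
one can find $\gamma\in\Gamma$ such that
\begin{equation}
\label{eq_mix}
\lambda(\gamma,\omega)\le
-\frac C\eta\ln\sum_{n=1}^Np^ne^{-\eta\lambda(\gamma^n,\omega)}
\quad\text{for all }\omega\in\Omega\enspace.
\end{equation}
The infimum of the admissible numbers is the {\em mixability
constant} $C_\eta$.

With $C$ and $\eta$ fixed, call a vector $x\in[0,+\infty]^{N+1}$
{\em safe} for $p$ if
\begin{equation}
\label{eq_safe}
\sum_{n=1}^Np^ne^{-\eta x^n}\le e^{-\eta x^0/C}\enspace.
\end{equation}
Thus (\ref{eq_mix}) says that the loss vector is safe whatever the
outcome.

The rest of this subsection restates the standard analysis of the
Aggregating Algorithm and is needed only in Section~\ref{sect_alg}.
The zero vector is safe. Keeping one term of the sum in
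(\ref{eq_safe}) shows that every safe $x$ satisfies
\begin{equation}
\label{eq_bound}
x^0\le Cx^n+\frac C\eta\ln\frac1{p^n}\enspace,\qquad n=1,\ldots,N\enspace.
\end{equation}
For a vector $s$, let $W=\sum_{n=1}^Np^ne^{-\eta s^n}$ and define the
distribution $q(s)$ by $q^n(s)=p^ne^{-\eta s^n}/W$. If $W=0$, let
$q(s)=p$. The Aggregating Algorithm solves (\ref{eq_mix}) with the
distribution $q(s)$, where $s$ is the sum of the past loss vectors.

\begin{proposition}
\label{prop_step}
If $s$ is safe for $p$ and $\ell$ is safe for $q(s)$, then $s+\ell$
is safe for $p$.
\end{proposition}

\begin{proof}
We have
\[
\sum_{n=1}^Np^ne^{-\eta(s^n+\ell^n)}
=W\sum_{n=1}^Nq^n(s)e^{-\eta\ell^n}
\le e^{-\eta s^0/C}e^{-\eta\ell^0/C}\enspace.\qedhere
\]
\end{proof}

\section{Prediction of Packs}
\label{sect_packs}

\subsection{Protocol}

Trial $t$ now involves a pack of $K_t\ge1$ outcomes.

\begin{protocol}~
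\label{prot_pack}
{\tt
\begin{tabbing}
\quad\=\quad\=\kill
FOR $t=1,2,\ldots$\\
\>\>every expert $\calE_n$ reveals
    $\gamma^n_{t,1},\ldots,\gamma^n_{t,K_t}\in\Gamma$\\
\>\>the learner chooses $\gamma_{t,1},\ldots,\gamma_{t,K_t}\in\Gamma$\\
\>\>nature reveals $\omega_{t,1},\ldots,\omega_{t,K_t}\in\Omega$\\
ENDFOR
\end{tabbing}
}
\end{protocol}

A pack of size $K$ is one move in the game $\G^K$ with outcomes in
$\Omega^K$, predictions in $\Gamma^K$, and the loss
$\sum_{k=1}^K\lambda(\gamma_k,\omega_k)$. We write $C^{(K)}_\eta$ for
the mixability constants of $\G^K$.

\subsection{Mixability}

\begin{lemma}
\label{lem_mean}
If $x_1,\ldots,x_K$ are safe for $p$, then so is their mean
$\frac1K\sum_{k=1}^Kx_k$.
\end{lemma}

\begin{proof}
If some $x^0_k$ is infinite, then (\ref{eq_safe}) forces
$x^n_k=+\infty$ whenever $p^n>0$, so the left-hand side of
(\ref{eq_safe}) vanishes for the mean.

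Otherwise let $r^n_k=\eta(x^0_k/C-x^n_k)\in[-\infty,+\infty)$. Safety
of $x_k$ reads $\sum_np^ne^{r^n_k}\le1$. By the inequality of
arithmetic and geometric means,
\[
\sum_{n=1}^Np^ne^{\frac1K\sum_kr^n_k}
\le\frac1K\sum_{k=1}^K\sum_{n=1}^Np^ne^{r^n_k}\le1\enspace,
\]
and this is safety of the mean.
\end{proof}

The main theorem now follows from the definitions.

\begin{theorem}[{\cite[Theorem~1]{ABDK}}]
\label{th_main}
Let $K$ be a positive integer and $\eta>0$. Every game $\G$ satisfies
$C^{(K)}_{\eta/K}\le C_\eta$. If the superpredictions of $\G$ form a
convex set, then $C^{(K)}_{\eta/K}=C_\eta$.
\end{theorem}

\begin{proof}
Write (\ref{eq_mix}) for $\G^K$ with the learning rate $\eta/K$ and
divide it by $K$. It says that the mean of the $K$ loss vectors of
the pack is safe, with the parameters $C$ and $\eta$, whatever the
outcomes.

Let $C$ be admissible for $\G$ with $\eta$. Given $p$ and the
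experts' predictions for a pack, solve (\ref{eq_mix}) at each
position separately. All $K$ loss vectors are then safe, and by
Lemma~\ref{lem_mean} so is their mean. Hence $C$ is admissible for
$\G^K$ with $\eta/K$.

Conversely, let $C$ be admissible for $\G^K$ with $\eta/K$. Given $p$
and $\gamma^1,\ldots,\gamma^N\in\Gamma$, let each expert repeat its
prediction $K$ times, and take a solution
$(\gamma_1,\ldots,\gamma_K)$ for this pack. The outcomes
$(\omega,\ldots,\omega)$ show that
\[
\Bigl(\frac1K\sum_{k=1}^K\lambda(\gamma_k,\omega),\,
\lambda(\gamma^1,\omega),\ldots,\lambda(\gamma^N,\omega)\Bigr)
\]
is safe for every $\omega$. If the superpredictions form a convex
set, there is $\gamma\in\Gamma$ with
$\lambda(\gamma,\cdot)\le\frac1K\sum_k\lambda(\gamma_k,\cdot)$. This
$\gamma$ solves (\ref{eq_mix}), so $C$ is admissible for $\G$ with
$\eta$.
\end{proof}

\begin{remark}
\label{rem_log}
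The one inequality we used is a special case of what we proved,
namely, that a pack can be solved position by position. Take the
logarithmic game, where $\Omega=\{0,1\}$, $\Gamma=[0,1]$,
$\lambda(\gamma,1)=-\ln\gamma$, and
$\lambda(\gamma,0)=-\ln(1-\gamma)$. For $C=\eta=1$, the only solution
of (\ref{eq_mix}) is $\gamma=\sum_np^n\gamma^n$. Let $K$ equally
weighted experts predict the cyclic shifts of
$(a_1,\ldots,a_K)\in[0,1]^K$, and let all outcomes be $1$. Safety of
the mean loss vector reads
$(a_1\cdots a_K)^{1/K}\le(a_1+\cdots+a_K)/K$.
\end{remark}

\section{Algorithms for Prediction of Packs}
\label{sect_alg}

Fix a prior distribution $p$ and a number $C$ admissible for $\G$
with $\eta$. The game need not have a convex set of superpredictions.
In this section `safe' means safe for $p$.

Let $\ell_{t,k}$ be the loss vector at position $k$ of pack $t$, and
let $L_t=\sum_{\tau=1}^t\sum_{k=1}^{K_\tau}\ell_{\tau,k}$. The
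coordinates of $L_t$ are the cumulative losses $\Loss_t(\calS)$ and
$\Loss_t(\calE_n)$. The variants of the Aggregating Algorithm for
Packs (AAP) have the following form and differ in the choice of the
vector $s_t$.

\begin{protocol}~
\label{prot_AAP}
{\tt
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
FOR $t=1,2,\ldots$\\
\>\>calculate $s_t$\\
\>\>for each $k\le K_t$, output $\gamma_{t,k}$ solving (\ref{eq_mix})\\
\>\>\>for $\gamma^1_{t,k},\ldots,\gamma^N_{t,k}$ and the
      distribution $q(s_t)$\\
\>\>read the outcomes of the pack\\
ENDFOR
\end{tabbing}
}
\end{protocol}

\subsection{Prediction with Plain Bounds}

\begin{theorem}
\label{th_plain}
Let $M_1\le M_2\le\ldots$ be integers such that $M_t\ge K_t$. The
learner following Protocol~\ref{prot_AAP} with $s_t=L_{t-1}/M_t$
achieves
\[
\Loss_T(\calS)\le C\Loss_T(\calE_n)+\frac{CM_T}\eta\ln\frac1{p^n}
\]
for all $T$ and $n$.
\end{theorem}

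\begin{proof}
We maintain a list of safe vectors whose sum after trial $t$ is
$L_t$. Initially it consists of one zero vector. On trial $t$ we do
three things.
\begin{enumerate}
\item Pad the list with zero vectors to length $M_t$.
\item Replace every entry by the mean of the list. This mean is
$s_t$, and it is safe by Lemma~\ref{lem_mean}.
\item Add $\ell_{t,k}$ to entry $k$ for each $k\le K_t$. The entries
remain safe by Proposition~\ref{prop_step}.
\end{enumerate}
The first two steps preserve the sum, and the third changes it from
$L_{t-1}$ to $L_t$. After trial $T$ the mean $L_T/M_T$ of the list is
safe, and (\ref{eq_bound}) gives the bound.
\end{proof}

A constant $M_t=K$ gives the algorithms AAP-e and AAP-max, and
Theorems~2 and~3 of \cite{ABDK}. The choice
$M_t=\max(K_1,\ldots,K_t)$, which Protocol~\ref{prot_pack} permits,
gives the bound of their Theorem~4 for an unknown maximum pack size.

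\begin{remark}
The algorithm AAP-incremental, as printed in Protocol~8 of
\cite{ABDK}, uses $s_t=L_{t-1}/M_{t-1}$, where $M_t$ is the running
maximum and $M_0=1$. The proof given there needs $L_{t-1}/M_t$, and
the bound can fail for the printed version.

Indeed, take the logarithmic game with $C=\eta=1$, two equally
weighted experts, and all outcomes equal to $1$. In a first pack of
size one, the experts predict $1$ and $1/4$, so the learner predicts
$5/8$. In a second pack of size two, they predict $(0,0)$ and
$(1,1)$. The printed weights are $4/5$ and $1/5$, so the learner
predicts $1/5$ twice. Its total loss is $\ln(8/5)+2\ln5=\ln40$,
while the bound for the second expert is $\ln4+2\ln2=\ln16$.
\end{remark}

\begin{remark}
There is also a correction for a learner who receives a pack one
position at a time and does not know its size. Use the printed
weights $q(L_{t-1}/M_{t-1})$ at the first $M_{t-1}$ positions and the
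prior $p=q(0)$ at any further positions. This exchanges steps~1 and~2
in the proof of Theorem~\ref{th_plain}, so the same bound holds.
\end{remark}

\subsection{Prediction with Bounds on Pack Averages}

Let $A_t=\sum_{\tau=1}^t\frac1{K_\tau}\sum_{k=1}^{K_\tau}\ell_{\tau,k}$,
and denote its coordinates by $\Loss^{\mathrm{average}}_t(\calS)$ and
$\Loss^{\mathrm{average}}_t(\calE_n)$. The algorithm AAP-current is
Protocol~\ref{prot_AAP} with $s_t=A_{t-1}$.

\begin{theorem}[{\cite[Theorem~5]{ABDK}}]
For all $T$ and $n$, AAP-current achieves
\[
\Loss^{\mathrm{average}}_T(\calS)\le
C\Loss^{\mathrm{average}}_T(\calE_n)+\frac C\eta\ln\frac1{p^n}\enspace.
\]
\end{theorem}

\begin{proof}
The vector $A_0=0$ is safe. If $A_{t-1}$ is safe, then so is each
$A_{t-1}+\ell_{t,k}$ by Proposition~\ref{prop_step}, and so is their
mean $A_t$ by Lemma~\ref{lem_mean}. Apply (\ref{eq_bound}) to $A_T$.
\end{proof}

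\subsection{Parallel Copies}

An older way of handling delayed feedback is to run several copies of
a merging algorithm \cite{WO,JGS}. For packs, let copy $k$ of the
Aggregating Algorithm serve position $k$. The proof of
Theorem~\ref{th_plain} with step~2 omitted covers this strategy:
entry $k$ of the list is the cumulative loss vector of copy $k$, and
$M_t$ is the largest pack size so far. Thus the algorithm of
Theorem~\ref{th_plain} amounts to parallel copies that average their
records between packs. Averaging preserves both safety and the sum of
the records, which explains why the two methods have the same bound.

\begin{thebibliography}{ABDK17}

\bibitem[ABDK17]{ABDK}
D.~Adamskiy, T.~Bellotti, R.~Dzhamtyrova, and Y.~Kalnishkan.
Aggregating Algorithm for prediction of packs. arXiv:1710.08114,
2017. Journal version: {\em Machine Learning}, 108:1231--1260, 2019.

\bibitem[CKZV10]{CKZV}
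A.~Chernov, Y.~Kalnishkan, F.~Zhdanov, and V.~Vovk.
Supermartingales in prediction with expert advice. arXiv:1003.2218,
2010.

\bibitem[CZ10]{CZ}
A.~Chernov and F.~Zhdanov. Prediction with expert advice under
discounted loss. arXiv:1005.1918, 2010.

\bibitem[JGS13]{JGS}
P.~Joulani, A.~Gy\"orgy, and Cs.~Szepesv\'ari. Online learning under
delayed feedback. In {\em Proceedings of ICML}, 2013.

\bibitem[KGE16]{KGE}
W.~M. Koolen, P.~Gr\"unwald, and T.~van Erven. Combining adversarial
guarantees and stochastic fast rates in online learning.
arXiv:1605.06439, 2016.

\bibitem[KVB17]{KVB17}
A.~Korotin, V.~V'yugin, and E.~Burnaev. Long-term online smoothing
prediction using expert advice. arXiv:1711.03194, 2017.

\bibitem[KVB19]{KVB19}
A.~Korotin, V.~V'yugin, and E.~Burnaev. Mixability of integral
losses: a key to efficient online aggregation of functional and
probabilistic forecasts. arXiv:1912.07048, 2019.

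\bibitem[Vov90]{V90}
V.~Vovk. Aggregating strategies. In {\em Proceedings of COLT}, 1990.

\bibitem[Vov98]{V98}
V.~Vovk. A game of prediction with expert advice. {\em Journal of
Computer and System Sciences}, 56:153--173, 1998.

\bibitem[VT21]{VT}
V.~V'yugin and V.~Trunov. Online aggregation of probability forecasts
with confidence. arXiv:2109.14309, 2021.

\bibitem[WO02]{WO}
M.~J. Weinberger and E.~Ordentlich. On delayed prediction of
individual sequences. {\em IEEE Transactions on Information Theory},
48:1959--1976, 2002.

\end{thebibliography}
\end{document}
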